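# Uniform duality of intrinsic cores: superreflexivity is necessary but not sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

In finite dimension, a convex cone and its dual cone both have a nonempty intrinsic core. In infinite dimension, neither property implies the other. We study a quantitative form of relative solidness, called uniform solidness. It holds for a relatively solid, algebraically closed cone exactly when linear scalarization approximates all finite, positive-valued vector optimization problems within a fixed factor. We show that a cone which equals its double dual cone and is not a subspace is uniformly solid if and only if its dual cone is.

We then ask which Banach spaces contain a uniformly solid, closed cone with nonempty interior and bounded order intervals. Superreflexivity is necessary. It is sufficient for Banach lattices, and all nonzero subspaces of quotients of θ-Hilbertian spaces contain such cones. Our main result is the construction of a separable, uniformly convex Banach space that contains none. In particular, this space is not isomorphic to a subspace of a quotient of a θ-Hilbertian space, which answers a question going back to Pisier.

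**Keywords:** Convex cone, intrinsic core, dual cone, superreflexive space, complex interpolation, graph of large girth, vector optimization, linear scalarization

**Mathematics Subject Classification:** 46A40, 46B03, 46B70, 90C25, 90C29

## 1 Introduction

A convex cone $K$ in a real linear space $E$ induces the preorder $y\leqq_K z:\Leftrightarrow z-y\in K$. Vector optimization with respect to this preorder uses two kinds of parameters. Directions and reference points are taken from the intrinsic core $\operatorname{icor}K$, while the weights of linear scalarizations are taken from the algebraic dual cone $K'$, preferably from $\operatorname{icor}K'$. One would like to pass from one set to the other.

Adán and Novo [1, Prop. 2.3] stated that $\operatorname{icor}K\ne\emptyset$ is equivalent to $\operatorname{icor}K'\neq\emptyset$. Khazayel, Farajzadeh, Günther and Tammer [9] obtained representations of both sets and asked whether this equivalence is valid in infinite dimension [9, Rem. 4.3]. Novo and Zălinescu [11] showed that it is not.

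For the cones most used in optimization, much more is true. There is a number $\nu$ such that every $x\in\operatorname{icor}K$ has a partner $x'\in K'$ with
$$x'(x)\le\nu\qquad\text{and}\qquad y\leqq_K x'(y)\,x\quad\text{for all }y\in K. \tag{1}$$
Such a partner belongs to $\operatorname{icor}K'$. We call these cones *uniformly solid*. Familiar examples are:

- the orthant $\mathbb R^n_+$, with $x'=(1/x_1,\dots,1/x_n)$ and $\nu=n$;
- the positive semidefinite $n\times n$ matrices, with $x'=x^{-1}$ and $\nu=n$;
- the second-order cone over any Hilbert space, with $\nu=2$;
- any cone with a $\nu$-logarithmically homogeneous self-concordant barrier $F$, with $x'=-F'(x)$ (see Nesterov and Nemirovskii [10, Sec. 2.3]).

We show that the statement of Adán and Novo becomes true when "relatively solid" is replaced by "uniformly solid", provided that $K$ equals its double dual cone and is not a subspace. Although (1) involves no topology, it forces the normed space generated by the order to have a superreflexive completion.

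The central question is whether superreflexivity is the only restriction. Call a cone in a nonzero Banach space *proper* if it is closed and convex, has nonempty interior, and has bounded order intervals. We prove the following:

- A Banach lattice contains a uniformly solid proper cone if and only if it is superreflexive.
- There is a separable, uniformly convex Banach space in which no proper cone is uniformly solid.

The second assertion has a consequence outside optimization. Pisier [12] proved that superreflexive Banach lattices are isomorphic to complex interpolation spaces with a Hilbert space at one end. The question whether every superreflexive space is isomorphic to a subspace of a quotient of such a space goes back to this work (see also [14]). Our results give a negative answer, and we are not aware of an earlier one.

Section 2 introduces uniform solidness and collects the facts from Banach space theory that we need. In Section 3, we prove superreflexivity and the duality theorem (Theorem 3.1).

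Section 4 contains the main result (Theorem 4.1). The counterexample is built from seminorms defined on small pieces of graphs of large girth.

In Section 5, we identify the best constant in (1) with the approximation factor of linear scalarization for nonconvex problems. Section 6 lists what remains open.

## 2 Preliminaries in linear spaces

We use the notation of [9]. Thus $E'$ is the algebraic dual of $E$, $l(K):=K\cap(-K)$, and
$$K'':=\{x\in E\mid \forall s\in K':\ s(x)\ge0\},\qquad K'_\oplus:=\{s\in E'\mid\forall y\in K\setminus l(K):\ s(y)>0\}.$$
Throughout, $K$ is an algebraically closed, convex cone with $K\ne l(K)$. It is *relatively solid* if $\operatorname{icor}K\neq\emptyset$. A point $x\in K$ lies in $\operatorname{icor}K$ exactly when every $y\in K$ satisfies $y\leqq_K tx$ for some $t>0$.

### 2.1 Order seminorms and uniformly solid cones

Let $K$ be relatively solid. Then $K=K''$, and $s(x)>0$ for all $x\in\operatorname{icor}K$ and $s\in K'\setminus l(K')$ (see [9, Prop. 2.11 and Th. 3.1]). For $x\in\operatorname{icor}K$ and $h\in\operatorname{span}K$, we therefore have
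$$\|h\|_x:=\inf\{t>0\mid -tx\leqq_K h\leqq_K tx\}=\sup\{|s(h)|\mid s\in K',\ s(x)=1\}. \tag{2}$$
These seminorms induce mutually equivalent norms on $E_K:=\operatorname{span}K/l(K)$. The second condition in (1) says that $\|y\|_x\le x'(y)$ for $y\in K$.

**Definition 2.1** For a relatively solid cone $K$, let $\nu(K)\in[1,\infty]$ be the infimum of all $\nu$ such that every $x\in\operatorname{icor}K$ admits $x'\in K'$ with (1). The cone $K$ is *uniformly solid* if it is relatively solid and $\nu(K)<\infty$.

**Lemma 2.2** *Let $K$ be relatively solid. Then:*

1° *We have*
$$\nu(K)=\sup\Big\{\sum_{i=1}^n\|y_i\|_x\ \Big|\ n\in\mathbb N,\ x\in\operatorname{icor}K,\ y_i\in K,\ \sum_{i=1}^n y_i\leqq_K x\Big\}. \tag{3}$$
*If this number is finite, the infimum in Definition 2.1 is attained.*

2° *Every $x'$ satisfying (1) belongs to $\operatorname{icor}K'\cap K'_\oplus$.*

3° *We have $\nu(K\times K)\le2\nu(K)$. If $T$ is a linear map into $E$ whose range meets $\operatorname{icor}K$, then $\nu(T^{-1}[K])\le\nu(K)$.*

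4° *We have $\nu(K)\le\dim E_K$.*

**Proof:**

1° Denote the supremum by $\nu_0$. From (1), we get $\sum\|y_i\|_x\le\sum x'(y_i)\le\nu$. Hence $\nu_0\le\nu(K)$.

Conversely, let $\nu_0<\infty$ and $x\in\operatorname{icor}K$. Every convex combination $c$ of points $y\in K$ with $\|y\|_x=1$ satisfies $\|c\|_x\ge1/\nu_0$. By separation, some linear functional $x'$ is at least $1$ at all these points and at most $1$ on $\{h\mid\|h\|_x<1/\nu_0\}$. Any linear extension of $x'$ to $E$ satisfies (1) with $\nu=\nu_0$.

2° For $s\in K'$, condition (1) gives $s(x)x'-s\in K'$. Moreover, $x'(y)\ge\|y\|_x>0$ for $y\in K\setminus l(K)$.

3° For the product, add the two partners. For the preimage, $T$ maps $\operatorname{icor}T^{-1}[K]\neq\emptyset$ into $\operatorname{icor}K$, and we compose the partner with $T$.

4° Take $x,y_i$ as in (3), and $s_i\in K'$ with $s_i(x)=1$. The operator $h\mapsto\sum s_i(h)y_i$ is a contraction of $(E_K,\|\cdot\|_x)$. Its trace $\sum s_i(y_i)$ is thus at most $\dim E_K$. □

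**Remark 2.3** Sums like those in (3) underlie the classical lower bounds for barrier parameters [10, Sec. 2.3]. However, uniform solidness is much weaker than the existence of a self-concordant barrier. For fixed $p>2$, the optimal self-concordance parameter of the $\ell_p^n$ ball tends to infinity with $n$ (Bubeck, Cohen, Lee and Li [5]). The number $\nu$ of the corresponding cone stays bounded by Section 4.1.

### 2.2 Superreflexive and θ-Hilbertian spaces

A norm is called *$(n,\varepsilon)$-convex* if all $u_1,\dots,u_n$ in its unit ball satisfy
$$\min_{1\le k\le n}\Big\|\sum_{j\le k}u_j-\sum_{j>k}u_j\Big\|\le n-\varepsilon .$$
The next result is due to James, Schäffer and Sundaresan, and Enflo (see Pisier [15, Ch. 11]).

**Proposition 2.4** *A Banach space is superreflexive if and only if its norm is $(n,\varepsilon)$-convex for some $n\ge2$ and $\varepsilon>0$. This holds if and only if it has an equivalent uniformly convex norm.*

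**Lemma 2.5** *An $\ell_2$-sum of Banach spaces that are $(n,\varepsilon)$-convex with the same $n$ and $\varepsilon$ is superreflexive.*

**Proof:** Put $w_k:=\sum_{j\le k}u_j-\sum_{j>k}u_j$. There is $\delta>0$ such that, in every summand,
$$\frac1n\sum_k\|w_k\|^2\le(1-\delta)\,n\sum_j\|u_j\|^2 .$$
Otherwise, we could find tuples with $\sum\|u_j\|^2=n$ for which all $\|w_k\|$ tend to $n$. Then all $\|u_j\|$ tend to $1$, contradicting $(n,\varepsilon)$-convexity. The inequality passes to the $\ell_2$-sum, and Proposition 2.4 applies. □

A space is *θ-Hilbertian* if it is a complex interpolation space $[Y_0,H]_\theta$, where $Y_0$ is a Banach space, $H$ is a Hilbert space and $0<\theta<1$. We regard it as a real space. For the complex method, we refer to Bergh and Löfström [3].

We call a seminorm $N$ a *Clarkson seminorm* if
$$N\Big(\frac{u+v}2\Big)^9+N\Big(\frac{u-v}2\Big)^9\le\frac{N(u)^9+N(v)^9}2\qquad\text{for all }u,v. \tag{4}$$
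This property is preserved by linear preimages, quotients and $L^9$-sums. Interpolating the map $(u,v)\mapsto(\frac{u+v}2,\frac{u-v}2)$ between $\ell^2_\infty(Y_0)$ and $\ell_2^2(H)$ gives (4) in $[Y_0,H]_\theta$ with exponent $2/\theta$, and hence with every larger exponent. So (4) holds whenever $\theta\ge2/9$, in particular in $\ell_{9/8}$.

## 3 New properties of uniformly solid cones and their dual cones

**Theorem 3.1** *The following assertions hold:*

1° *If $K$ is uniformly solid, then the completion of $E_K$ is superreflexive.*

2° *Assume that $K=K''$. Then $K$ is uniformly solid if and only if $K'$ is uniformly solid. In this case, $\nu(K)=\nu(K')$.*

**Proof:**

1° Fix $x\in\operatorname{icor}K$ and an integer $m>2\nu(K)$, and put $\varepsilon:=5^{-m}$. Suppose that $u_1,\dots,u_{2m}$ violate the $(2m,\varepsilon)$-convexity of $\|\cdot\|_x$. By (2), for each $k$ there are $s_k\in K'$ with $s_k(x)=1$ and a sign $\sigma_k$ such that
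$$\sigma_ks_k(u_j)>1-\varepsilon\ \ (j\le k),\qquad \sigma_ks_k(u_j)<-1+\varepsilon\ \ (j>k).$$
Choose $k_1<\dots<k_m$ with a common sign $\sigma$. Put $y_j:=x+\sigma u_{k_j}\in K$ and $t_i:=s_{k_i}$. Then $t_i(y_j)\le2$ for all $i,j$, while $t_i(y_i)\ge1$ and $t_i(y_j)\le\varepsilon$ for $j>i$. The point $z:=x+\sum_j5^jy_j\in\operatorname{icor}K$ satisfies
$$t_i(z)\le1+\tfrac12\,5^i+5^it_i(y_i)+\tfrac54\le2\,t_i(5^iy_i).$$
Hence $\sum_i\|5^iy_i\|_z\ge m/2>\nu(K)$, contradicting (3). Proposition 2.4 gives the assertion.

2° First, suppose that both cones are relatively solid. Take $g\in\operatorname{icor}K'$ and $s_1,\dots,s_n\in K'\setminus l(K')$ with $g-\sum s_i\in K'$. Take also $y_j\in\operatorname{icor}K$ with $g(y_j)=1$. The matrix $(s_i(y_j))$ has positive entries and column sums at most $1$. Its Perron vector $c>0$ therefore satisfies $\sum_js_i(y_j)c_j\le c_i$ for all $i$.

For $x:=\sum c_jy_j$, this gives $\|c_iy_i\|_x\ge s_i(y_i)$, so $\sum s_i(y_i)\le\nu(K)$. Taking the supremum over the $y_i$, we get $\sum\|s_i\|_g\le\nu(K)$. Thus $\nu(K')\le\nu(K)$. By (2), the roles of $K$ and $K'$ can be interchanged, and equality follows.

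If $K$ is uniformly solid, then $K'$ is relatively solid by Lemma 2.2 (2°). It remains to show that $K$ is relatively solid if $K'$ is uniformly solid.

Fix $g\in\operatorname{icor}K'$, and let $W$ be the completion of $(\operatorname{span}K'/l(K'),\|\cdot\|_g)$. It is reflexive by 1°. The evaluations at points of $\operatorname{span}K$ form a norming subspace of $W^*$, which is therefore dense. A partner of $g$ defines $\xi\in W^*$ with $\xi(s)\ge\|s\|_g$ on $K'$. Consequently, some $x\in\operatorname{span}K$ satisfies $s(x)\ge\frac12\|s\|_g$ on $K'$. For $y\in K$ and $s\in K'$, we obtain
$$s(y)\le g(y)\|s\|_g\le2g(y)s(x).$$
Since $K=K''$, it follows that $x\in K$ and $y\leqq_K2g(y)x$. Hence $x\in\operatorname{icor}K$. □

**Example 3.2** Uniformity cannot be dropped in Theorem 3.1 (2°). Let $K$ be the positive cone of $\ell_1$. Positive linear functionals on $\ell_1$ are continuous, so $K'$ is the positive cone of $\ell_\infty$. Thus $K=K''$ and $K'$ is relatively solid, but $\operatorname{icor}K=\emptyset$.

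## 4 Existence and nonexistence of uniformly solid cones in Banach spaces

For a proper cone, the order norms $\|\cdot\|_x$ are equivalent to the given norm. Boundedness of the order intervals is what ties the cone to the space. Without it, one could pull back a second-order cone along any injection into a Hilbert space.

**Theorem 4.1** *For nonzero real Banach spaces, the following assertions hold:*

1° *A space that contains a uniformly solid proper cone is superreflexive.*

2° *Every space isomorphic to a subspace of a quotient of a θ-Hilbertian space contains a uniformly solid proper cone. In particular, so does every superreflexive Banach lattice.*

3° *There is a separable, uniformly convex space in which no proper cone is uniformly solid.*

**Corollary 4.2** *There is a separable, uniformly convex Banach space that is not isomorphic to a subspace of a quotient of a θ-Hilbertian space for any $\theta\in(0,1)$.*

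Assertion 1° follows from Theorem 3.1 (1°). We prove 2° in Section 4.1.

The proof of 3° has three ingredients. Uniform solidness allows certain affine combinations with a negative coefficient to be formed without increasing norms on average (Section 4.2). On small pieces of a graph of large girth, we construct seminorms that detect these negative coefficients (Section 4.3). These seminorms can be glued into one norm with an absolute convexity constant (Section 4.4). Section 4.5 combines the three.

### 4.1 Norms with a doubling property

Let $X$ be a Banach space, and put
$$q(u):=\|u\|^2,\qquad\Delta(u,h):=q(u+h)+q(u-h)-2q(u).$$
We call the norm *$C$-doubling* if $\Delta(u,2h)\le C\Delta(u,h)$ for all $u,h$, where $C\ge2$. Equivalently,
$$q(u+2h)+q(u-2h)+2(C-1)q(u)\le C\big(q(u+h)+q(u-h)\big). \tag{5}$$
This inequality passes to subspaces. It also passes to quotients, by lifting the points $u\pm h$.

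**Lemma 4.3** *The norm of $[Y_0,H]_\theta$ is $C$-doubling with $C=\cosh^2\beta$, where $\beta>0$ is defined by $\cosh(\beta\theta)=2$.*

**Proof:** For an admissible analytic function $G$ on the strip $0\le\operatorname{Re}\zeta\le1$, put $I(G):=\int\|G\|^2\,d\mu$. Here $\mu$ is harmonic measure at $\theta$. The norm is that of $Y_0$ on the left boundary line and that of $H$ on the right one. By [3, Lem. 4.3.2],
$$q(u)=\inf\{I(G)\mid G(\theta)=u\}.$$
Take $G_\pm$ with $G_\pm(\theta)=u\pm h$, write $G_\pm=M\pm N$, and let $b$ be the integral of $\|N\|_H^2$ over the right line.

The function $w(\zeta):=\cosh(\beta\zeta)$ takes values in $[-1,1]$ on the left line and satisfies $|w|^2\le C$ on the right line. Convexity on the left and the parallelogram law on the right give
$$I(M+wN)+I(M-wN)\le I(G_+)+I(G_-)+2(C-1)b,$$
$$2I(M)\le I(G_+)+I(G_-)-2b .$$
Add $C-1$ times the second inequality to the first. Since $(M\pm wN)(\theta)=u\pm2h$, we obtain (5). □

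The first step of the next proof is related to the quasi-distances of Monge–Ampère theory (cf. Forzani and Maldonado [7]).

**Proposition 4.4** *Let the norm of $X$ be $C$-doubling, and let $\psi\in X^*$ satisfy $\|\psi\|>1$. Then the Bishop–Phelps cone $K_\psi:=\{u\mid\|u\|\le\psi(u)\}$ is proper, and $\nu(K_\psi)\le2C^4$.*

**Proof:** Properness is immediate. Choose $f_u\in\partial q(u)$ for each $u$, and put
$$B(w;u):=q(w)-q(u)-f_u(w-u),\qquad J(u,w):=\Delta\big(\tfrac{u+w}2,\tfrac{w-u}2\big).$$
With $h:=w-u$, convexity of $q$ along the line through $u$ and $w$ gives
$$B(w;u)\le\Delta(u,h)\le\Delta(u+h/2,2h)\le C^2J(u,w).$$
Also $J(v,w)\le B(v;u)+B(w;u)$ for all $u$, and in particular $J(u,v)\le B(u;v)$. Combining these estimates, we get
$$B(w;v)\le C^4\big(B(w;u)+B(u;v)\big). \tag{6}$$

Consider $Q:=\{(t,r,w)\in\mathbb R_+^2\times X\mid q(w)\le tr\}$. This cone is generated by $(1,0,0)$ and the points $y_w:=(q(w),1,w)$. It is described by the inequalities $r\ge0$ and
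$$s_v(t,r,w):=t-rq(v)-f_v(w-rv)\ge0\qquad(v\in X).$$
Up to scaling, a point of $\operatorname{icor}Q$ has the form $x=(q(u)+\tau,1,u)$ with $\tau>0$. Put $x':=C^4(s_u/\tau+r)$. Then $x'(x)=2C^4$ and $x'(y_w)\ge1$. By (6),
$$x'(y_w)s_v(x)=C^4\Big(\frac{B(w;u)}\tau+1\Big)\big(\tau+B(u;v)\big)\ge B(w;v)=s_v(y_w).$$
Likewise, $x'(1,0,0)s_v(x)\ge1=s_v(1,0,0)$. Thus (1) holds, and $\nu(Q)\le2C^4$. Finally, apply Lemma 2.2 (3°) to the map $u\mapsto(\psi(u),\psi(u),u)$. □

Lemma 4.3 and Proposition 4.4 prove the first part of Theorem 4.1 (2°). The second part follows because the complexification of a superreflexive Banach lattice is isomorphic to a θ-Hilbertian space (Pisier [12]).

### 4.2 A reflection inequality

**Lemma 4.5** *Let $K$ be a uniformly solid proper cone in $X$, let $e\in\operatorname{icor}K$, and put $\varphi:=\|\cdot\|_e$. Let $k\ge16\nu(K)+2$ be an integer, and let $\kappa\in[0,1]$. For $G_1,\dots,G_k\in X$ with mean $x$, there are an index $j$ and a point $P\in[x,G_j]$ such that the vectors*
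$$R_i:=\frac{kx-G_i}{k-1}\quad(i\ne j),\qquad R_j:=\frac{kx-2G_j}{k-2}$$
*satisfy*
$$\sum_{i\ne j}\varphi(R_i)+\frac{\varphi(R_j)}{1+\kappa}+k\varphi(P)\le2\Big(1-\frac\kappa{8k}\Big)\sum_{i=1}^k\varphi(G_i). \tag{7}$$

**Proof:** The epigraph of $\varphi$ is the cone $\{(t,u)\mid te\pm u\in K\}$. By Lemma 2.2 (3°), its constant is at most $\nu:=2\nu(K)$.

Let $A$ be the mean of the numbers $\varphi(G_i)$. We may assume $A>0$. Choose $s\in\partial\varphi(x)$ and put $\delta:=\varphi-s$. This function is sublinear and nonnegative, and $\delta(x)=0$. Put
$$\sigma:=\sum_i\delta(G_i)=k(A-\varphi(x)).$$
For $\sigma'>\sigma$, the points $y_i:=(s(G_i)+\sigma',G_i)$ lie in the epigraph. Their mean $w=(\varphi(x)+\sigma',x)$ lies in its intrinsic core. By (3), $\sum\|y_i\|_w\le k\nu$. Hence some $j$ satisfies both $\|y_j\|_w\le2\nu$ and $\varphi(G_j)\le2A$.

Since $w-y_j/(2\nu)$ lies in the epigraph, we have $\delta(x-G_j/(2\nu))\le\sigma'$. Let $\sigma'\downarrow\sigma$ along a sequence for which $j$ is constant. Convexity yields $\delta(x-2G_j/k)\le4\nu\sigma/k$, and so
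$$\delta(R_j)\le\frac{4\nu\sigma}{k-2}\le\frac\sigma2 .$$
Put $\alpha:=\frac{k}{(k-1)(k-2)}\le\frac14$ and $P:=x+\frac\alpha k(G_j-x)$. Then $\sum_iR_i+kP=2kx$. Moreover, $k\delta(P)\le\sigma/4$ and $\sum_{i\ne j}\delta(R_i)\le\sigma$. Therefore,
$$\sum_i\varphi(R_i)+k\varphi(P)\le2k\varphi(x)+\tfrac74\sigma=2kA-\tfrac14\sigma .$$
Finally,
$$\varphi(R_j)\ge\frac{(k-4)A-\sigma}{k-2}\ge\frac A2-\frac\sigma4,$$
so that $\frac{\kappa}{1+\kappa}\varphi(R_j)\ge\frac{\kappa A}4-\frac\sigma4$. Subtracting gives (7). □

### 4.3 Local seminorms on graphs of large girth

The construction uses three ideas from group theory. Changing the root of a tree in an analytic family is due to Pytlik and Szwarc [16]. Using analyticity to pass to finite range goes back to De Cannière and Haagerup [6]. Weights on pairs of consecutive edges are modelled on the counting quasimorphisms of Brooks [4].

Fix integers $d,L\ge2$ and $R,s\ge1$, and a number $\lambda>0$ with
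$$\lambda^4L\sqrt d\le1. \tag{8}$$
Let $\mathcal G$ be a finite graph with all degrees between $2$ and $d$, and with girth greater than $2R+2sd^{R+L}+1$. Let $V_0$ be a set of vertices.

We write $\bar a$ for the reversal of a directed edge $a$. All walks are non-backtracking. For each walk $(b,a)$ of length two, let a complex weight be given such that
$$|\omega(b,a)|=1,\qquad|\omega(b,a)-1|\le\lambda,\qquad\omega(\bar a,\bar b)=\overline{\omega(b,a)} .$$
We assume that $\omega(b,a)=1$ if the middle vertex belongs to $V_0$. The weight $\omega(\gamma)$ of a walk $\gamma$ is the product of the weights of its consecutive pairs.

Extend $z\in\mathbb R^{V_0}$ by zero. For a directed edge $a$, define the formal power series
$$Z_a(\zeta):=\sum_{\gamma\text{ ending with }a}\zeta^{|\gamma|-1}\,\omega(\gamma)\,z_{\operatorname{start}(\gamma)} .$$
If $a$ starts at the vertex $g$, then
$$Z_a=z_g+\zeta\sum_{b\text{ entering }g,\ b\ne\bar a}\omega(b,a)Z_b. \tag{9}$$
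The symbol $\equiv$ denotes congruence modulo $\zeta^R$.

Next, consider complex functions on the undirected edges. An *atom* is a function of modulus at most $1$ that is supported on a path with at most $L$ edges. Let $Y_0$ be the space whose unit ball is the convex hull of the atoms. Its norm is a lattice norm lying between the $\ell_\infty$ and $\ell_1$ norms. The space $Y:=[Y_0,\ell_2]_{1/4}$ has a Clarkson norm, and
$$\|\cdot\|_\infty\le\|\cdot\|_Y\le\|\cdot\|_{8/7}. \tag{10}$$
We equip the convex domain
$$\Sigma:=\{\zeta\in\mathbb C\mid |1-\zeta|<2(1-|\zeta|),\ |\zeta|<1-1/L\}$$
with normalized area measure. Note that $[0,1-1/L)\subseteq\Sigma$.

For $S\subseteq V_0$ with $|S|\le s$, let $U_S$ be the set of vertices within distance $R+L$ of $S$. By the girth assumption, $U_S$ induces a forest. An orientation $o$ of the edges meeting $U_S$ is *admissible* if each vertex of $U_S$ has exactly one outgoing edge. Equivalently, each component of the forest has one *exit edge* leaving $U_S$, and all its other edges point towards this exit.

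For $z\in\mathbb R^S$, let $Z^o$ assign to each edge meeting $U_S$ the series $Z_a$, where $a$ is that edge with its $o$-direction. On all other edges, $Z^o$ is zero. Define
$$N_{S,o}(z):=\inf\{\|\Psi\|_{L^9(\Sigma;Y)}\mid\Psi\text{ is a }Y\text{-valued polynomial},\ \Psi\equiv Z^o\}.$$

**Proposition 4.6** *The following assertions hold:*

1° *$N_{S,o}$ is a Clarkson seminorm with $N_{S,o}\le2d^R\|\cdot\|_{8/7}$. The unit vectors satisfy $N_{S,o}(e_v)\le L$ for $v\in S$.*

2° *We have $N_{S',o'}\le25\,N_{S,o}$ on $\mathbb R^{S\cap S'}$ for any two such sets with admissible orientations.*

3° *If $a$ starts in $U_S$, then*
$$25\,N_{S,o}(z)\ge\inf\{\|g\|_{L^9(\Sigma)}\mid g\text{ is a polynomial},\ g\equiv Z_a\}.$$

**Proof:**

1° The Clarkson property is inherited from $Y$. For the bounds, let $\Psi$ be the truncation of $Z^o$. For fixed $\zeta$, the matrix of $z\mapsto\Psi(\zeta)$ has absolute row and column sums at most $2d^R$. With (10), this gives the first bound.

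Once a walk in $U_S$ moves against $o$, it continues to do so. Hence, for $z=e_v$, the function $\Psi(\zeta)$ is supported on the $o$-directed walk from $v$, where its moduli are $1,|\zeta|,|\zeta|^2,\dots$. Their sum is at most $L$.

2° Admissible orientations restrict to admissible orientations for $S\cap S'$, and this does not change the seminorms on $\mathbb R^{S\cap S'}$. We may therefore assume $S=S'$.

Call an edge *active* if both endpoints are within distance $R$ of $S$. On other edges, the series in both directions are $\equiv0$.

In each component, $o$ and $o'$ either agree or differ exactly on the path joining their exit edges. We call this path the *spine*. Let $a_0,\dots,a_m$ be its edges, directed by $o$, and let $g_j$ be the vertex between $a_{j-1}$ and $a_j$. The remaining edges at $g_j$ are called *teeth*. They point to $g_j$ in both orientations. Put
$$F_j:=Z_{a_j},\qquad W_j:=Z_{a_j}+Z_{\bar a_j},\qquad\omega_j:=\omega(a_{j-1},a_j).$$
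Apply (9) to $a_j$ and $\bar a_{j-1}$. Since $(\omega_j-1)z_{g_j}=0$, we obtain
$$\omega_jW_{j-1}-\zeta W_j=(1-\zeta)(\omega_jF_{j-1}+F_j)+\zeta\sum_{b\text{ tooth at }g_j}c_bZ_b,$$
where $c_b:=\omega_j\,\omega(b,\bar a_{j-1})-\omega(b,a_j)$ satisfies $|c_b|\le3\lambda$.

The exit edge $a_m$ is not active, so $W_m\equiv0$. Solving the recursion in every component, we find
$$Z^{o'}\equiv(\Theta+A_\zeta+B_\zeta)Z^o .$$
Here $\Theta$ changes the sign on the spines. The operators $A_\zeta$ and $B_\zeta$ are polynomials in $\zeta$. They read only active edges, and their values are supported on the spines. With $t:=|\zeta|$, they satisfy
$$|(A_\zeta y)(a_j)|\le|1-\zeta|\sum_{i>j}t^{i-j-1}\big(|y(a_{i-1})|+|y(a_i)|\big),$$
$$|(B_\zeta y)(a_j)|\le3\lambda\sum_{i>j}t^{i-j-1}\sum_{b\text{ tooth at }g_i}|y(b)| .$$
Let $\zeta\in\Sigma$. On $\ell_2$, these bounds give $\|A_\zeta\|\le4$ and $\|B_\zeta\|\le3\lambda L\sqrt d$.

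To estimate the norms on $Y_0$, note that the sequence $1,t,t^2,\dots$ along any path has $Y_0$-norm at most $\sum_{i\ge0}t^{iL}<2$. Let $y$ be an atom whose path contains an active edge. This path lies in a single component of $U_S$. Since the component is a tree, the path contains at most two teeth, and its spine edges form an interval of length at most $L$.

It follows that $\|B_\zeta y\|_{Y_0}\le12\lambda$. The function $A_\zeta y$ has modulus at most $4$ on that interval and vanishes after it. Before the interval, it is bounded by $4,4t,4t^2,\dots$. Thus $\|A_\zeta y\|_{Y_0}\le12$.

By interpolation and (8), the operator norms on $Y$ satisfy
$$\|A_\zeta\|\le12,\qquad\|B_\zeta\|\le12\lambda(L\sqrt d)^{1/4}\le12 .$$
If $\Psi\equiv Z^o$, then $(\Theta+A_\zeta+B_\zeta)\Psi$ is a polynomial congruent to $Z^{o'}$. Its norm is at most $25$ times that of $\Psi$.

3° Continue $a$ by a walk until it first leaves $U_S$, and use the last edge as an exit. This yields an admissible orientation containing $a$. Now apply 2° and (10). □

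### 4.4 Gluing local seminorms

**Proposition 4.7** *There is an absolute integer $m$ with the following property. For all $D\ge1$ and $s_0\in\mathbb N$, there is $s\ge s_0$ such that the following holds. Let $V$ be a finite set. For each $S\subseteq V$ with $|S|\le s$, let $N_S$ be a Clarkson seminorm on $\mathbb R^S$, and assume that*
$$N_S\le D\|\cdot\|_{8/7},\qquad N_S\le25\,N_{S'}\ \text{ on }\mathbb R^{S\cap S'} .$$
*Then $\mathbb R^V$ has an $(m,\frac12)$-convex norm such that, for $|S|\le s_0$ and $z\in\mathbb R^S$,*
$$\tfrac1{675}N_S(z)\le\|z\|\le\max\{\|z\|_{9/8},N_S(z)\}. \tag{11}$$

**Proof:** Put $p:=9/8$ and $r:=8/7$. Fix an integer $h>(8\cdot1351)^9$, and let $m:=2^h$. Choose $\eta>0$ with $D\eta^{1-p/r}\le1/4$. Enlarging $s_0$, we may assume $s_0\ge m\eta^{-p}$. Choose $M\in\mathbb N$ with $2M^{-1/8}\le1/D$, and put $s:=(M+1)s_0$.

Define the unit ball of $\|\cdot\|$ as the convex hull of the two sets
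$$\mathcal A:=\bigcup_{|S|\le s_0}\{z\in\mathbb R^S\mid\|z\|_p\le1,\ N_S(z)\le1\},\qquad \mathcal B:=\{y\mid\|y\|_p\le1,\ D\|y\|_r\le1\}.$$
The upper estimate in (11) is clear, and
$$\|y\|_p\le\|y\|\le\max\{\|y\|_p,D\|y\|_r\}\qquad\text{for all }y. \tag{12}$$

For the lower estimate, we use Maurey's sampling argument (see [13]). Let $z\in\mathbb R^S$ with $|S|\le s_0$ and $\|z\|\le1$. Write $z=\mathbb E\xi+y$, where $\xi$ is a finitely valued random element of $\mathcal A$ and $y\in\mathcal B$. Since $\ell_r$ has type $r$ with constant $1$, some average $\bar\xi$ of $M$ values of $\xi$ satisfies
$$\|\bar\xi-\mathbb E\xi\|_r\le2M^{-1/8}\le1/D .$$
Let $S'$ be the union of $S$ and the supports of these $M$ values. Then $|S'|\le s$, and
$$N_{S'}(z)\le N_{S'}(\bar\xi)+D\|z-\bar\xi\|_r\le25+2 .$$
Hence $N_S(z)\le25\cdot27=675$.

Now suppose that $u_1,\dots,u_m$ in the unit ball violate $(m,\frac12)$-convexity. For each $k$, there is then a functional of norm one that exceeds $\frac12$ at $u_1,\dots,u_k$ and is less than $-\frac12$ at $u_{k+1},\dots,u_m$. For a dyadic interval $I\subseteq\{1,\dots,m\}$, let $u_I$ be the mean of the $u_j$ with $j\in I$. If $I$ has halves $I'$ and $I''$, it follows that
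$$\|(u_{I'}-u_{I''})/2\|\ge\tfrac12 . \tag{13}$$

Let $S$ be the set of coordinates at which some $u_j$ has modulus greater than $\eta$. By (12), $|S|\le s_0$. Consider the Clarkson norm
$$|u|:=\big(\|u\|_p^9+N_S(u1_S)^9\big)^{1/9}.$$
For $u$ in the absolutely convex hull of the $u_j$, we have $D\|u1_{V\setminus S}\|_r\le1/4$. By (11) and (12), such $u$ satisfy
$$\|u\|\le2|u|+\tfrac14,\qquad\|u1_S\|\le2,\qquad|u|\le1351 .$$
The vectors in (13) therefore have $|\cdot|$-norm at least $1/8$. By (4), the average of $|u_I|^9$ increases by at least $8^{-9}$ from each dyadic generation to the next. Thus $h\,8^{-9}\le1351^9$, a contradiction. □

### 4.5 Construction of the space

**Proof of Theorem 4.1 (3°):** We first construct finite-dimensional spaces $X_{k,n}$ for integers $k\ge18$ and $n\ge1$.

*Step 1: Parameters.* Given $k$, put $d:=4k$. For an integer $L>4$, put
$$\lambda:=(L\sqrt d)^{-1/4},\qquad\kappa:=\frac{1-\cos\lambda}{k-2}.$$
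Since $\kappa$ is of order $L^{-1/2}$, we can fix $L$, depending only on $k$, such that
$$\frac\kappa{8k}\ge\frac4L. \tag{14}$$
The domain $\Sigma$ contains an open set on which $|\zeta|>1-2/L$. So there is $c_k>0$ with $\|\zeta^n\|_{L^9(\Sigma)}\ge2c_k(1-2/L)^n$ for all $n$.

Given $n$, we can choose $R>n$ such that
$$\|g\|_{L^9(\Sigma)}\ge c_k(1-2/L)^n\quad\text{for every polynomial }g\equiv\zeta^n\pmod{\zeta^R}. \tag{15}$$
Indeed, counterexamples for arbitrarily large $R$ would form a normal family on $\Sigma$. Every limit function equals $\zeta^n$ by the identity theorem, and Fatou's lemma gives a contradiction.

Let $s$ be given by Proposition 4.7 for $D:=2d^R$ and $s_0:=(2k)^n$.

*Step 2: The graph.* Start with vertices $0,1,\dots,n+1$. Join consecutive vertices by $2k$ parallel edges, labelled $(i,+)$ and $(i,-)$ for $1\le i\le k$. Free groups are residually finite, so this multigraph has finite covers of arbitrarily large girth. Let $\mathcal G$ be a cover with the girth required in Section 4.3.

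Its vertices form levels $V_0,\dots,V_{n+1}$ of equal size. An edge directed from $V_t$ to $V_{t+1}$ is called a *forward edge of level $t$*. If a forward edge $b$ with label $(i,\pm)$ is followed by a forward edge $a$ with label $(i,-)$, put
$$\omega(b,a):=e^{\pm\mathrm i\lambda}.$$
The reversed pairs get the conjugate weights, and all other pairs get weight $1$.

Choose an admissible orientation for each $S\subseteq V_0$ with $|S|\le s$. Propositions 4.6 and 4.7 yield an $(m,\frac12)$-convex space $X_{k,n}=(\mathbb R^{V_0},\|\cdot\|)$ with $\|e_v\|\le L$.

Let $X$ be the $\ell_2$-sum of all $X_{k,n}$. It is separable. Since $m$ is absolute, Lemma 2.5 and Proposition 2.4 show that $X$ has an equivalent uniformly convex norm.

*Step 3: Iterated reflections.* Suppose that $X$ contains a uniformly solid proper cone $K$. Let $\varphi$ be an order norm of $K$, with $\Gamma^{-1}\|\cdot\|\le\varphi\le\Gamma\|\cdot\|$. Fix $k\ge16\nu(K)+2$, and work in $X_{k,n}$ for arbitrary $n$.

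We assign a vector $z^a$ to each forward edge $a$. It will be supported on the starting points of the forward paths from $V_0$ that end with $a$, and it will satisfy
$$\sum_\gamma\omega(\gamma)\,z^a_{\operatorname{start}(\gamma)}=1, \tag{16}$$
where $\gamma$ runs over these paths. If $a$ starts at $v\in V_0$, we take $z^a:=e_v$.

Consider a vertex in $V_1\cup\dots\cup V_n$ whose $2k$ incoming forward edges already carry vectors. These vectors have disjoint supports, by the girth assumption. Let $G_i$ be the mean of the two vectors with labels $(i,+)$ and $(i,-)$, and apply Lemma 4.5. To the outgoing forward edges, assign

- $R_i$ for the label $(i,-)$ with $i\ne j$;
- $R_j/(1+\kappa)$ for the label $(j,-)$;
- $P$ for each label $(i,+)$.

Let us verify (16). For $i\ne j$, the vector $R_i$ is a convex combination that omits $G_i$, so only the weight $1$ is met at this vertex. On edges with label $(i,+)$, all new weights equal $1$, and $P$ is a convex combination as well. The vector $R_j$ has coefficient $-\frac1{k-2}$ at $G_j$ and coefficient $\frac1{k-2}$ at each other $G_i$. Its weighted sum is thus
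$$\frac{k-1-\cos\lambda}{k-2}=1+\kappa .$$
So (16) holds on all outgoing edges.

By (7) and (14), the average of $\varphi(z^a)$ over the forward edges of each level is at most $1-4/L$ times the average over the preceding level. Hence some forward edge $a$ of level $n$ satisfies
$$\|z^a\|\le\Gamma^2L\,(1-4/L)^n. \tag{17}$$

*Step 4: The contradiction.* The support $S$ of $z^a$ has at most $s_0$ elements. By the girth assumption, the only walks of length at most $R$ that start in $S$ and end with $a$ are the forward paths. For $z=z^a$, equation (16) therefore gives $Z_a\equiv\zeta^n$. Proposition 4.6 (3°), together with (11) and (15), yields
$$\|z^a\|\ge\frac{c_k}{25\cdot675}\,(1-2/L)^n .$$
The numbers $\Gamma$, $L$ and $c_k$ do not depend on $n$. For large $n$, this contradicts (17). □

## 5 Application to vector optimization problems

Let $K$ be relatively solid, and consider
$$f(x)\to\min\ \text{ w.r.t. }K,\qquad x\in\Omega, \tag{$\mathcal P$}$$
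where $\Omega\neq\emptyset$ is finite and $f[\Omega]\subseteq\operatorname{icor}K$. For $x'\in K'_\oplus$, every minimizer of $x'\circ f$ is Pareto efficient [9, Th. 5.7 (2°)]. Since $(\mathcal P)$ is not convex, some efficient solutions may be missed in this way. The number $\nu(K)$ measures the worst possible loss.

**Theorem 5.1** *For $\alpha\ge1$, the following assertions are equivalent:*

1° *$\nu(K)\le\alpha$.*

2° *For every problem $(\mathcal P)$ and every $\bar x\in\Omega$, there is $x'\in\operatorname{icor}K'\cap K'_\oplus$ such that all minimizers $\hat x$ of $x'\circ f$ satisfy $f(\hat x)\leqq_K\alpha f(\bar x)$.*

3° *For every problem $(\mathcal P)$ and every $\bar x\in\Omega$, there is $x'\in K'\setminus l(K')$ such that some minimizer $\hat x$ of $x'\circ f$ satisfies $f(\hat x)\leqq_K\alpha f(\bar x)$.*

**Proof:** Assume 1°, and let $x'$ be a partner of $f(\bar x)$ given by Lemma 2.2. Every minimizer $\hat x$ satisfies
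$$f(\hat x)\leqq_Kx'(f(\hat x))\,f(\bar x)\leqq_Kx'(f(\bar x))\,f(\bar x)\leqq_K\alpha f(\bar x).$$
This proves 2°, which implies 3°.

Now let $\nu(K)>\alpha$. By (3), there are $e\in\operatorname{icor}K$, points $y_i\in K$ with $\|y_i\|_e=1$, and numbers $t_i>0$ such that
$$\sum_i t_iy_i\leqq_Ke,\qquad T:=\sum_i t_i>\alpha .$$
Choose $\varepsilon>0$ with $\alpha/T+\varepsilon<1$. Let $\Omega$ consist of $e$ and the points $a_i:=\alpha y_i+\varepsilon e$, and let $f$ be the identity.

A convex combination of the $a_i$ is dominated by $(\alpha/T+\varepsilon)e$. Hence $e$ minimizes no $x'\in K'\setminus l(K')$. On the other hand, $\|a_i\|_e=\alpha+\varepsilon$ for every $i$. Thus 3° fails for $\bar x=e$. □

**Remark 5.2** For $K=\mathbb R^n_+$, Theorem 5.1 recovers the known factor $n$ for the weighted sum method (see Glaßer, Reitwießner, Schmitz and Witek [8], and Bazgan, Ruzika, Thielen and Vanderpooten [2]). By Proposition 4.4, all solid Bishop–Phelps cones in $L_p$, $1<p<\infty$, have a factor depending only on $p$. In the uniformly convex space of Theorem 4.1 (3°), no proper ordering cone has a finite factor.

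## 6 Conclusions

Uniform solidness restores the duality of intrinsic cores for cones that equal their double dual cone and are not subspaces. It also determines the quality of linear scalarization for finite, positive-valued problems. The class of Banach spaces containing a uniformly solid proper cone includes all nonzero subspaces of quotients of θ-Hilbertian spaces. It is strictly smaller than the class of superreflexive spaces, although the two classes agree on Banach lattices.

We have not obtained an intrinsic description of this class for general Banach spaces. In particular, we do not know whether each of its members has an equivalent norm satisfying the doubling inequality (5).

## References

[1] M. Adán and V. Novo, *Proper efficiency in vector optimization on real linear spaces*, J. Optim. Theory Appl., 121 (2004), pp. 515–540.

[2] C. Bazgan, S. Ruzika, C. Thielen, and D. Vanderpooten, *The power of the weighted sum scalarization for approximating multiobjective optimization problems*, Theory Comput. Syst., 66 (2022), pp. 395–415.

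[3] J. Bergh and J. Löfström, *Interpolation Spaces. An Introduction*, Springer-Verlag, Berlin, 1976.

[4] R. Brooks, *Some remarks on bounded cohomology*, in Riemann Surfaces and Related Topics, Ann. of Math. Stud. 97, Princeton University Press, 1981, pp. 53–63.

[5] S. Bubeck, M. B. Cohen, Y. T. Lee, and Y. Li, *An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time*, arXiv:1711.01328.

[6] J. De Cannière and U. Haagerup, *Multipliers of the Fourier algebras of some simple Lie groups and their discrete subgroups*, Amer. J. Math., 107 (1985), pp. 455–500.

[7] L. Forzani and D. Maldonado, *Properties of the solutions to the Monge–Ampère equation*, Nonlinear Anal., 57 (2004), pp. 815–829.

[8] C. Glaßer, C. Reitwießner, H. Schmitz, and M. Witek, *Approximability and hardness in multi-objective optimization*, in Programs, Proofs, Processes, Lecture Notes in Comput. Sci. 6158, Springer, 2010, pp. 180–189.

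[9] B. Khazayel, A. P. Farajzadeh, C. Günther, and C. Tammer, *On the intrinsic core of convex cones in real linear spaces*, SIAM J. Optim., 31 (2021), pp. 1276–1298. Numbering refers to the preprint of August 25, 2019.

[10] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[11] V. Novo and C. Zălinescu, *On relatively solid convex cones in real linear spaces*, J. Optim. Theory Appl., 188 (2021), pp. 277–290.

[12] G. Pisier, *Some applications of the complex interpolation method to Banach lattices*, J. Analyse Math., 35 (1979), pp. 264–281.

[13] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. No. 5, École Polytechnique, Palaiseau, 1981.

[14] G. Pisier, *Complex interpolation between Hilbert, Banach and operator spaces*, Mem. Amer. Math. Soc., no. 978, 2010.

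[15] G. Pisier, *Martingales in Banach Spaces*, Cambridge University Press, Cambridge, 2016.

[16] T. Pytlik and R. Szwarc, *An analytic family of uniformly bounded representations of free groups*, Acta Math., 157 (1986), pp. 287–309.
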